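# The Sample Size Needed to Estimate a Directed Tree for Extremes with Dependent Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy observations are needed to recover the root-directed tree of a max-linear Bayesian network on $d$ nodes when the innovations may be dependent. We assume that every edge is active with probability between $\kappa$ and $1-\kappa$, and that differences of log-values have bounded densities apart from the atoms created by the tree. Without noise, $O(\kappa^{-1}\log d)$ observations suffice. With Gaussian measurement noise of any fixed, known, positive variance, no bound polynomial in $1/\kappa$ is possible. For max-stable innovations with Gumbel margins of unit scale and unknown locations, orienting the edge between two nodes takes $\exp(\kappa^{-1/2+o(1)})$ observations in the worst case, and $\exp(\kappa^{-1/2+o(1)})\log d$ suffice for every tree. For arbitrary innovations and $d\ge3$, the minimax sample size is $\exp(\Theta(\kappa^{-2/3}))\log d$. The QTree algorithm nevertheless remains consistent, at small enough quantile levels, whenever the innovations are integrable and have full support.

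*Keywords:* causal inference, deconvolution, max-linear model, max-stable distribution, minimax lower bound, river network.

## 1. Introduction

Directed graphical models describe how a disturbance at one node reaches the others. For floods and similar risks, the largest disturbance matters more than the sum of all of them. This leads to the max-linear Bayesian networks of Gissibl and Klüppelberg (2018), in which each node is the maximum of its weighted parents and an external input, called its innovation.

An edge of such a network leaves a distinctive trace. The ratio of child to parent is bounded below, and it attains the bound with positive probability. Gissibl et al. (2021) base identification and estimation on this atom. Buck and Klüppelberg (2021) allow one-sided propagating noise, and Adams et al. (2025) estimate the weights of a known graph under Gaussian noise.

Other methods use tail dependence. Gnecco et al. (2021) treat heavy-tailed linear models, Krali et al. (2023) allow hidden nodes, and Bücher and Krali (2026) construct confidence graphs for models that include max-linear networks with i.i.d. Fréchet innovations. Engelke and Volgushev (2022) give guarantees for undirected extremal trees. Outside extreme value theory, Nikolakakis et al. (2019) study the sample size for learning trees from noisy data. We know of no corresponding minimax bounds for noisy max-linear networks with dependent innovations.

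### 1.1. The Extremal River Problem with dependent rainfall

Tran, Buck and Klüppelberg (2024), henceforth TBK, seek to recover a river network from noisy extreme discharges. Their algorithm QTree scores each pair of stations by how strongly the log-ratio concentrates near its lower end, and returns a minimum spanning tree directed towards a root. They give two guarantees. Without noise, and with equally likely parents, $O(d\log^2d)$ observations suffice. With light-tailed noise and i.i.d. Gumbel innovations on the log scale, QTree is strongly consistent.

Innovations represent rainfall, and one storm can cover several catchments. Asadi et al. (2015) model such spatial dependence by a max-stable process, and TBK identify it as a difficulty in their Colorado data. An attraction of the atom is that it survives this dependence. Indeed, we show that both noise-free recovery and the consistency of QTree hold without independence. One might therefore hope for a polynomial sample size guarantee that allows noise and dependence together. We show that no estimator has one.

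### 1.2. Main contributions and structure of the paper

Our main example is an explicit pair of max-stable rivers on two nodes that flow in opposite directions. A sample of order $1/\kappa$ separates them without noise. With noise, $\exp(c\kappa^{-1/2}\log(1/\kappa))$ observations are necessary. We prove that the exponent $1/2$ is sharp for max-stable innovations (Theorem 1). For arbitrary innovations the sharp exponent is $2/3$, and we also determine the dependence on the noise level, the number of nodes and the error probability (Theorem 2).

The closest results concern Gaussian deconvolution. Gugushvili et al. (2011) obtain logarithmic rates for the mass of an atom at a known position. Carpentier et al. (2021) obtain the rate $(\log n)^{-3/2}$ for the smallest mean under one-sided contamination, using Chebyshev polynomials and moment matching. Our exponent $2/3$ reflects the same endpoint phenomenon, and the proof of Theorem 2 uses the same kind of polynomial methods.

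Theorem 1 needs further ideas, because a max-stable law depends nonlinearly on its spectral measure. The lower bound uses two convex sets with oscillating boundaries, a device also found in Brunel et al. (2021). Our sets have exactly matching moments, but their corners lie at opposite ends. The upper bound uses an identity that moves the atom into a bounded interval.

Section 2 presents the model, the estimator and the theorems. Section 3 gives the example, and Section 4 is a summary. The proofs are in the Supplementary Material.

**Notations.** We write $j\rightsquigarrow i$ if there is a directed path from $j$ to $i\neq j$, and then call $(j,i)$ *ancestral*. The variable $G$ is standard Gumbel, with distribution function $\Lambda(x)=\exp(-e^{-x})$ and mean $\gamma$. The density of $N(0,s^2I)$ is $\varphi_s$, and $T_k$ is the Chebyshev polynomial of degree $k$. Total variation and Kolmogorov distance are denoted $\mathrm{TV}$ and $d_K$. Positive constants $c,C$ may change from line to line.

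## 2. The model and the estimator

### 2.1. The data generation model

Let $\mathcal T$ be a root-directed spanning tree on $V=\{1,\dots,d\}$, so that every node other than the root has one child. On the log scale,
$$
X_i=\bigvee_{j:\,j\to i}(c_{ij}+X_j)\vee Z_i,\qquad i\in V. \tag{1}
$$
The components of $Z$ may be dependent. We observe $n$ independent copies of
$$
Y=X+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I)\text{ independent of }Z.
$$
Thus noise is added after the recursion, as in TBK's statement of the Extremal River Problem.

Put $D_{ij}=X_i-X_j$. If $j\rightsquigarrow i$, then $D_{ij}\ge c^*_{ij}$, the sum of the weights along the path. For an edge, $p_{ij}=\mathbb P(D_{ij}=c_{ij})$ is the probability that $j$ *drives* $i$.

**Definition 1.** The class $\mathcal A_d(\kappa,L)$ consists of all models (1) with the following properties.

- **(R1)** Every edge satisfies $\kappa\le p_{ij}\le1-\kappa$.
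- **(R2)** For $i\ne j$, the law of $D_{ij}$ has a Lebesgue density bounded by $L$, apart from a possible atom at $c^*_{ij}$ if $j\rightsquigarrow i$, or at $-c^*_{ji}$ if $i\rightsquigarrow j$.

The subclass $\mathcal M_d(\kappa,L)$ consists of the models in which $Z$ is max-stable, with Gumbel margins of scale one and arbitrary locations.

For i.i.d. standard Gumbel innovations, each $D_{ij}$ is a shifted and possibly censored logistic variable (TBK, Section S3). Hence (R2) holds with $L=1/4$. If all weights are zero, (R1) holds with $\kappa=1/d$ on every tree.

For a class $\mathcal C$, let $n^*(\mathcal C,\sigma,\delta)$ be the least $n$ for which some estimator returns $\mathcal T$ with probability at least $1-\delta$ under every model in $\mathcal C$. The estimator may be randomized and may use $\kappa$, $L$ and $\sigma$.

### 2.2. What survives without independence

With cut-off $\alpha=0$ and quantile level $r$, QTree scores $j\to i$ by the squared gap between the empirical mean and the empirical $r$-quantile of $Y_i-Y_j$. It returns the root-directed spanning tree of least total score. The next proposition adapts the arguments of TBK.

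**Proposition 1.**

(a) *For $\delta\le1/4$, we have $n^*(\mathcal A_d(\kappa,L),0,\delta)\le C\kappa^{-1}\log(d/\delta)$ with an absolute constant $C$.*

(b) *Let $\sigma>0$, and let $Z$ be integrable with support $\mathbb R^V$. There is an $r^*>0$, depending on the model, such that QTree with $\alpha=0$ and any $r\in(0,r^*)$ is strongly consistent.*

### 2.3. The estimator

Both upper bounds use the following minimum distance procedure. We make no claim about its running time.

**Algorithm 1.**

*Parameters:* a statistic of a pair of nodes, a set $\mathcal S$ of population values that it can take on edges, and a tolerance $\epsilon$.

1. Estimate the statistic for every ordered pair $(j,i)$.
2. Accept $(j,i)$ if the estimate has supremum distance at most $\epsilon/3$ from $\mathcal S$.
3. Return the transitive reduction of the accepted graph if this is a root-directed spanning tree, and an arbitrary tree otherwise.

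Suppose all estimates are accurate to $\epsilon/3$, and the population value of every non-ancestral pair has distance at least $\epsilon$ from $\mathcal S$. Then only ancestral pairs are accepted, and every edge with value in $\mathcal S$ is accepted. If all edges are accepted, the transitive reduction is $\mathcal T$.

For $\mathcal A_d$, the statistic is the distribution function of $Y_i-Y_j$. For $\mathcal M_d$, we use that statistic for edges with $p_{ij}\ge1/2$ and a vector of mixed moments for the others. The two accepted graphs are merged before step 3.

### 2.4. The optimal sample size

**Theorem 1 (Max-stable innovations).** *Fix $L\ge1$ and $\sigma>0$. There are $c,C,\kappa_0>0$, depending only on $L$ and $\sigma$, such that the following hold for $\kappa\le\kappa_0$ and $\delta\le1/4$.*

(a) *On two nodes,*
$$
n^*(\mathcal M_2(\kappa,L),\sigma,\delta)\ \ge\ \exp\{c\,\kappa^{-1/2}\log(1/\kappa)\}.
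$$

(b) *For every $d\ge2$,*
$$
n^*(\mathcal M_d(\kappa,L),\sigma,\delta)\ \le\ \exp\{C\kappa^{-1/2}\log^{3/2}(1/\kappa)\}\,\log(d/\delta).
$$

**Theorem 2 (Arbitrary innovations).** *There are absolute constants $c,C>0$ such that, for all $d\ge3$, $\kappa\le1/40$, $\delta\le1/4$ and $L,\sigma>0$,*
$$
\frac c\kappa\,e^{c(L\sigma/\kappa)^{2/3}}\log\frac d\delta
\ \le\ n^*(\mathcal A_d(\kappa,L),\sigma,\delta)\ \le\
\frac C{\kappa^{10}}\,e^{C(L\sigma/\kappa)^{2/3}}\log\frac d\delta .
$$

For instance, take $\kappa=1/d$ and fix $L$ and $\delta$. Any fixed $\sigma>0$ raises the minimax sample size over $\mathcal A_d$ from $O(d\log d)$ to $\exp(\Theta(d^{2/3}))$.

**Remark 1.** The exponents in Theorem 1 differ by a factor $\sqrt{\log(1/\kappa)}$. This factor disappears if we also assume $\mathbb ED_{ij}-c_{ij}\le M$ on all edges, for a fixed $M\ge1$. Then (a) still holds, and (b) holds with $\log$ in place of $\log^{3/2}$ and with $C$ depending also on $M$. See the end of Section S4.

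## 3. Two rivers that flow in opposite directions

Let $N\ge2$ be even. For $|t|\le1/2$ write $t=-\frac12\cos\theta$ with $\theta\in[0,\pi]$, and define
$$
g_\pm(t)=t^2+\frac14+\frac{w_\pm(t)}{12N^4},\qquad w_\pm(t)=\big[(\pm\sin N\theta)_+\big]^2 .
$$
For $|t|>1/2$ put $g_\pm(t)=|t|$. Set
$$
H_\pm(x_1,x_2)=\Lambda\big(m-g_\pm(t)\big),\qquad m=\frac{x_1+x_2}2,\quad t=\frac{x_2-x_1}2. \tag{2}
$$

**Proposition 2.**

(a) *$H_+$ is the distribution function of a model (1) on the tree $1\to2$, and $H_-$ is that of a model on $2\to1$. Both have standard Gumbel margins and drive probability $1/(6N^2)$. Both belong to $\mathcal M_2(\kappa,3/4)$ for $\kappa\le1/(6N^2)$.*

(b) *For $\sigma>0$, the two laws of $Y$ have total variation distance at most $(C_\sigma/N)^{N/4}$, where $C_\sigma$ depends only on $\sigma$.*

The idea is as follows. Atoms of $X_2-X_1$ correspond to corners of $g_\pm$. As a function of $t$, $\sin^2N\theta$ is a polynomial with double zeros inside the interval and simple zeros at its ends. We assign its arches alternately to $g_+$ and $g_-$. No corner appears in the interior, while $g_+$ receives the left corner and $g_-$ the right one. As a function of $\theta$, every power of either perturbation has period $2\pi/N$. Low-order moments therefore agree despite the nonlinearity of (2).

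**Remark 2.** An arbitrarily small change gives the innovations full support; see the end of Section S2. Thus Theorem 1(a) holds even among the models covered by Proposition 1(b).

## 4. Summary

The atom at the lower end of a log-ratio identifies a river network even under dependent rainfall. Gaussian measurement noise makes its detection superpolynomially expensive in the worst case. The logarithm of the optimal sample size grows with exponent $2/3$ in $1/\kappa$, and max-stability lowers this exponent to $1/2$ but no further.

Our lower bounds use dependent innovations, so they do not exclude polynomial guarantees under independence. The max-stable lower bound is proved for two nodes with unknown innovation locations. Questions that remain are (i) its extension to larger trees, (ii) the logarithmic gap in Theorem 1, and (iii) upper bounds that do not use the value of $\sigma$.

# Supplementary Material

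Section S1 proves Proposition 1. Section S2 treats the two-node example, Section S3 proves Theorem 2, and Section S4 proves the upper bound for max-stable innovations.

## S1. Proof of Proposition 1

(a) Accept $(j,i)$ if the sample of $D_{ij}$ is not constant and its minimum occurs at least twice. For a non-ancestral pair, the only possible atom is at the upper end of the support, so almost surely the pair is rejected. By (R1), a given edge is rejected with probability at most $3(1-\kappa)^{\lfloor n/2\rfloor}$. A union bound and transitive reduction give the claim.

(b) Let $q_r$ denote the $r$-quantile, and let $\eta\sim N(0,2\sigma^2)$ be independent of a variable $D$. Then
$$
q_r(D+\eta)-q_r(\eta)\to\operatorname{ess\,inf}D\qquad(r\downarrow0).
$$
The left side is never below the right side. Conversely, for $a>b>\operatorname{ess\,inf}D$ and small $r$,
$$
\mathbb P(D+\eta\le q_r(\eta)+a)\ge\mathbb P(D\le b)\,\mathbb P(\eta\le q_r(\eta)+a-b)>r,
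$$
because $\mathbb P(\eta\le x+a-b)/\mathbb P(\eta\le x)\to\infty$ as $x\to-\infty$.

Hence the population quantile-to-mean gaps are positive for small $r$. After adding the common term $q_r(\eta)$, they converge to $\Gamma_{ij}=\mathbb ED_{ij}-\operatorname{ess\,inf}D_{ij}$.

We now use full support. Taking $Z_j$ large shows that $\Gamma_{ij}=\infty$ for non-ancestral pairs, and that $\Gamma_{ij}=\mathbb ED_{ij}-c^*_{ij}$ for ancestral pairs. The latter is additive along paths. It is positive, as one sees by taking $Z_i$ large.

So for small $r$, each non-root node has its unique smallest outgoing score at its child, and each score out of the root exceeds all scores of true edges. This is TBK's criterion for $\mathcal T$ to be the unique minimizer. Indeed, changing a child increases the score, and changing the root trades a true edge for an edge out of the true root. Empirical means and quantiles converge almost surely, which proves consistency. ∎

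## S2. Proof of the lower bound for max-stable innovations

We start with a standard moment matching bound; compare Wu and Yang (2020).

**Lemma S1.** *Let $\varrho$ be a signed measure with total variation norm $\|\varrho\|<\infty$, supported in the Euclidean ball of radius $R$ about the origin. Suppose it annihilates all polynomials of degree less than $k$, where $k\ge R^2/s^2$. Then*
$$
\|\varrho*\varphi_s\|_1\le\|\varrho\|\Big(\frac{eR^2}{ks^2}\Big)^{k/2}.
$$

*Proof.* Put $\lambda=R^2/s^2$. By Cauchy–Schwarz,
$$
\|\varrho*\varphi_s\|_1^2\le\int\frac{(\varrho*\varphi_s)^2}{\varphi_s}
=\iint e^{\langle x,x'\rangle/s^2}\varrho(dx)\varrho(dx')
\le\|\varrho\|^2\sum_{l\ge k}\frac{\lambda^l}{l!}.
$$
Since $\lambda\le k$, the last sum is at most $(\lambda/k)^ke^k$. ∎

### S2.1. Proof of Proposition 2(a)

As $N$ is even, $g_-(t)=g_+(-t)$. Exchanging the nodes thus exchanges $H_+$ and $H_-$, and it suffices to treat $g=g_+$.

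Let $w(t)=\sin^2N\theta=(1-T_{2N}(2t))/2$. Between consecutive zeros of $w$, the function $w_+$ is alternately $w$ and $0$. It equals $w$ on the first interval and $0$ on the last. The interior zeros are double, so $w_+'$ is Lipschitz on $(-\frac12,\frac12)$.

Markov's bound $|T_k''|\le k^4/3$ on $[-1,1]$ gives $|w''|\le32N^4/3$. Also $w'(-\frac12)=4N^2$. Therefore
$$
1\le g''\le3\quad\text{a.e. on }(-\tfrac12,\tfrac12), \tag{S1}
$$
and the only jump of $g'$ on $\mathbb R$ is an upward jump of size $1/(3N^2)$ at $-\frac12$.

Define $\nu=\frac12((e^g)''-e^g)$ in the sense of distributions. It vanishes outside $[-\frac12,\frac12]$. It has a positive atom at $-\frac12$, and otherwise the density $\frac12e^g(g''+g'^2-1)\ge0$. Moreover,
$$
e^{g(t)}=\int e^{|t-\tau|}\,\nu(d\tau).
$$
To see this, note that the difference of the two sides solves $u''=u$. It is a multiple of $e^t$ near $+\infty$ and of $e^{-t}$ near $-\infty$, so it vanishes.

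Let $(\xi_l,\tau_l)$ be the points of a Poisson process with intensity $e^{-\xi}d\xi\,\nu(d\tau)$. Put
$$
X_1=Z_1=\max_l(\xi_l-\tau_l),\qquad X_2=\max_l(\xi_l+\tau_l),\qquad Z_2=\max_{l:\,\tau_l>-1/2}(\xi_l+\tau_l).
$$
The vector $Z$ is max-stable with Gumbel margins of scale one. We have $\xi_l+\tau_l\ge(\xi_l-\tau_l)-1$, with equality when $\tau_l=-\frac12$. Hence $X_2=(X_1-1)\vee Z_2$, which is (1) with $c_{21}=-1$. Furthermore,
$$
\mathbb P(X\le x)=\exp\Big\{-e^{-m}\int e^{|t-\tau|}\nu(d\tau)\Big\}=H_+(x).
$$
The margins are standard Gumbel because $g(t)=|t|$ for large $|t|$.

Finally, let $D=X_2-X_1$. By (2), the variable
$$
(X_1+t)\vee(X_2-t)=\tfrac12(X_1+X_2)+|D/2-t|
$$
is Gumbel with location $g(t)$. Taking means gives $g(t)=\mathbb E|D/2-t|$, and so
$$
\mathbb P(D\le2t)=\tfrac12\big(1+g'(t+)\big). \tag{S2}
$$
Thus $D$ has an atom of mass $1/(6N^2)$ at $-1$. By (S1), the rest of its law has a density bounded by $3/4$. ∎

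### S2.2. Proof of Proposition 2(b)

Let $K_\pm=\{x:m\ge g_\pm(t)\}$, and let $\varrho$ have density $1_{K_+}-1_{K_-}$. Then $\|\varrho\|\le1$, and $\varrho$ is supported in the ball of radius 2.

We claim that $\varrho$ annihilates polynomials of degree less than $N/2$. For $a+b<N/2$,
$$
\int t^am^b\,d\varrho=\frac2{b+1}\int_{-1/2}^{1/2}t^a\big(g_-^{b+1}-g_+^{b+1}\big)\,dt .
$$
By the binomial theorem, this is a linear combination of integrals
$$
\int_{-1/2}^{1/2}Q(t)\,(w_+^l-w_-^l)\,dt
=\frac12\int_{-\pi}^{\pi}Q(-\tfrac12\cos\theta)\sin\theta\,\big[(\sin N\theta)_+\big]^{2l}\,d\theta,
$$
where $l\ge1$ and $Q$ is a polynomial of degree at most $a+2b\le N-2$. The function $Q(-\frac12\cos\theta)\sin\theta$ is a combination of $\sin\theta,\dots,\sin((N-1)\theta)$. The last factor has period $2\pi/N$, so all its frequencies are multiples of $N$. Each integral therefore vanishes, which proves the claim.

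By (2), $H_\pm(x)=\mathbb P(x-(G,G)\in K_\pm)$. So $H_+-H_-$ is the convolution of the density of $\varrho$ with a probability measure. The densities of $Y$ are $f_\pm=\partial_1\partial_2(H_\pm*\varphi_\sigma)$. Writing $\varphi_\sigma=\varphi_s*\varphi_s$ with $s=\sigma/\sqrt2$, we get
$$
\|f_+-f_-\|_1\le\|\partial_1\partial_2\varphi_s\|_1\,\|\varrho*\varphi_s\|_1 .
$$
Lemma S1 with $k=N/2$ proves the bound for large $N$. Increasing $C_\sigma$ covers the remaining $N$. ∎

### S2.3. Proof of Theorem 1(a) and Remark 2

Take the largest even $N$ with $6N^2\kappa<1$. For any estimator, the error probabilities under the two models sum to at least $1-n(C_\sigma/N)^{N/4}$. If both are at most $1/4$, then $n\ge\frac12(N/C_\sigma)^{N/4}$. Since $N\asymp\kappa^{-1/2}$, this proves Theorem 1(a).

For Remark 2, replace $Z_i$ by $Z_i\vee(G_i-u)$, with $G_1,G_2$ standard Gumbel and independent of each other and of $Z$. The new innovations are max-stable with support $\mathbb R^2$. In (2), $e^{g(t)}$ is replaced by
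$$
e^{g(t)}+e^{-u}\big\{e^{-t}+(e^t\vee e^{-t-1})\big\}.
$$
Formula (S2) remains valid for the new $g$, whose only corner is still at $-\frac12$. As $u\to\infty$, the jump of $g'$ converges to its former value, and $g''$ converges uniformly on $(-\frac12,\frac12)$. Outside this interval, $g''=1-g'^2\le1$. The probability that $X$ changes tends to zero. For large $u$, the new model and its mirror image therefore lie in $\mathcal M_2(\kappa,1)$, and the same argument applies. ∎

## S3. Proof of Theorem 2

All constants in this section are absolute.

### S3.1. The upper bound

For $p_0\ge\kappa$, let $\mathcal E(p_0)$ be the set of laws with an atom of mass in $[p_0,1-\kappa]$ at the left endpoint of the support, and otherwise a density bounded by $L$. Let $\mathcal N$ be the set of laws with a density bounded by $L$, apart from a possible atom at the right endpoint. The law of $D_{ij}$ is in $\mathcal E(\kappa)$ for an edge, and in $\mathcal N$ for a non-ancestral pair. A tilde denotes convolution with $N(0,2\sigma^2)$.

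**Lemma S2.** *Put $A=\max(1,L\sigma/p_0)$. For $P\in\mathcal E(p_0)$ and $Q\in\mathcal N$,*
$$
d_K(\tilde P,\tilde Q)\ge c\,\kappa^5\exp(-CA^{2/3}).
$$

*Proof.* Translate and rescale so that the noise is standard normal and $P$ has its atom, of mass $p$, at zero. Both densities are now bounded by $\lambda=\max(\sqrt2L\sigma,p)$, and $1\le\lambda/p\le2A$.

*Test functions.* Let $\phi$ be entire with $|\phi(z)|\le Me^{|z|^2/16}$, and put $F(z)=\phi(z)e^{-z^2/8}$. We show that
$$
\Big|\int F\,d(P-Q)\Big|\le CM\,d_K(\tilde P,\tilde Q). \tag{S3}
$$
Let $\zeta,\zeta'$ be independent standard normal variables, and put $\psi(x)=\mathbb EF(x+\mathrm i\zeta)$. We have $|F(x+\mathrm iy)|\le Me^{-x^2/16+3y^2/16}$. Cauchy's estimate on unit circles then gives $\|\psi'\|_1\le CM$. By rotational invariance and the mean value property, $\mathbb E\psi(x+\zeta')=F(x)$. So $\int F\,d(P-Q)=\int\psi\,d(\tilde P-\tilde Q)$, and integration by parts gives (S3).

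*Case 1: $Q$ has no atom, or an atom at $b\ge p/(2\lambda)$.* Consider the entire function
$$
\chi(z)=(1+z)\big(\sin\sqrt z/\sqrt z\big)^6 .
$$
It is nonpositive on $(-\infty,-1]$ and nonnegative on $[-1,\infty)$. Also $\chi(0)=1$, $I=\int_{-1}^\infty\chi<\infty$, and $|\chi(z)|\le e^{8\sqrt{|z|}}$.

Let $a_0=2\max(I,\pi^2)\lambda/p$. If $Q$ has an atom, then $\sqrt{a_0b}\ge\pi$, so some $a\in[a_0,4a_0]$ satisfies $\chi(ab)=0$. Otherwise take $a=a_0$. With $\phi(z)=\chi(az)$,
$$
\int F\,dP\ge p,\qquad\int F\,dQ\le\lambda I/a\le p/2 .
$$
Young's inequality gives $8\sqrt{a|z|}\le|z|^2/16+Ca^{2/3}$. So (S3) applies with $M=\exp(CA^{2/3})$ and proves the claim.

*Case 2: $Q$ has an atom at $b<p/(2\lambda)$.* Put $u=b_+\le\frac12$ and $R=\sqrt{2\log(16/\kappa)}$.

Suppose first that $P$ gives mass at least $\kappa/4$ to $(u+R,\infty)$. Then $\tilde P$ gives this interval mass at least $\kappa/8$, while $\tilde Q$ gives it at most $\kappa/16$, and we are done.

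Otherwise take $\phi(z)=(z+u)(z-u)^2$, for which $M$ is an absolute constant. The atom of $Q$ contributes at most zero, and $Q$ is supported in $(-\infty,u]$. Hence
$$
\int F\,dQ\le\lambda\int_{-u}^u\phi=\tfrac43\lambda u^4\le pu^3 .
$$
The atom of $P$ contributes exactly $pu^3$, and $F\ge0$ on the support of $P$. Now consider the points of $[0,u+R]$ at distance at least $\kappa/(8\lambda)$ from both $0$ and $u$. Their $P$-mass is at least $\kappa-\kappa/4-3\kappa/8=3\kappa/8$. On them,
$$
F\ge\Big(\frac\kappa{8\lambda}\Big)^3e^{-(u+R)^2/8}\ge c\,\kappa^{7/2}A^{-3}.
$$
Thus $\int F\,d(P-Q)\ge c\kappa^5A^{-3}$, and (S3) completes the proof. ∎

Run Algorithm 1 with the empirical distribution functions of $Y_i-Y_j$. Let $\mathcal S$ consist of the distribution functions of $\tilde P$ for $P\in\mathcal E(p_0)$, and let $\epsilon$ be the bound in Lemma S2. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each estimate errs by more than $\epsilon/3$ with probability at most $2e^{-2n\epsilon^2/9}$. Suppose that
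$$
n\ge C\kappa^{-10}\exp\{C(L\sigma/p_0)^{2/3}\}\log(d/\delta). \tag{S4}
$$
Then, with probability at least $1-\delta/2$, every edge with $p_{ij}\ge p_0$ is accepted and every non-ancestral pair is rejected. Taking $p_0=\kappa$ proves the upper bound. ∎

### S3.2. The lower bound

We first hide a single atom, and then build a river in which many tributaries carry such an atom.

**Lemma S3.** *Let $\kappa\le1/40$. There are laws $\mu_0,\mu_1$ on $[0,\infty)$ such that $\mu_0$ has a density bounded by $L/4$, $\mu_1$ has an atom of mass $4\kappa$ at zero and otherwise a density bounded by $L/4$, and*
$$
\mathrm{TV}(\mu_0*\varphi_\sigma,\mu_1*\varphi_\sigma)\le\epsilon:=20\kappa\,e^{-k_0/2},\qquad
k_0=\Big\lfloor\Big(\frac{L\sigma}{576e\kappa}\Big)^{2/3}\Big\rfloor .
$$

*Proof.* Put $k=\max(k_0,1)$ and $\ell=576\kappa k^2/L$. With $P_l$ the Legendre polynomials, define on $[0,\ell]$
$$
K_k(x)=\frac1\ell\sum_{l<k}(2l+1)P_l(1-2x/\ell).
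$$
Then $\int_0^\ell qK_k=q(0)$ for polynomials $q$ of degree less than $k$. Also $|K_k|\le K_k(0)=k^2/\ell$ and $\int_0^\ell K_k^2=K_k(0)$.

Let $f=K_{3k}\cdot(K_k/K_k(0))^2$ on $[0,\ell]$, and $f=0$ elsewhere. It follows that
$$
|f|\le9k^2/\ell,\qquad\int|f|\le9,\qquad\int qf=q(0)\quad(\deg q<k).
$$
Let $\mu_0$ be the measure $4\kappa|f|\,dx$, completed to a probability measure by a multiple of the uniform law on $[0,8/L]$. With $\delta_0$ the unit mass at zero, put
$$
\mu_1=\mu_0+4\kappa(\delta_0-f\,dx).
$$
Both densities are nonnegative and at most $72\kappa k^2/\ell+L/8=L/4$.

The difference $\mu_1-\mu_0$ has norm at most $40\kappa$, which settles the case $k_0=0$. If $k_0\ge1$, then $e\ell^2/(k\sigma^2)\le1/e$, and Lemma S1 gives the result. ∎

*The networks.* Let $m=\lfloor d/3\rfloor$ and $b=2/L$. The main stem is $1\to2\to\dots\to d-m$, with all weights equal to $-b$. The other nodes $v_1,\dots,v_m$ are leaves. For $\omega\in\{0,1\}^m$, attach $v_l$ to node $2l-1+\omega_l$ with weight zero.

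To generate one observation, take $X_1$ standard Gumbel and toss an independent fair coin. Given $X_1$ and the coin, the stem increments $X_{s+1}-X_s$ are i.i.d. with the following law.

- On tails, they are uniform on $(-b,b)$.
- On heads, they equal $-b$ with probability $1/2$, and are otherwise uniform on $(-b,b)$.

Then put
$$
X_{v_l}=\min(X_{2l-1},X_{2l})-E_l,
$$
where the $E_l$ are conditionally independent given the stem and the coin. The law of $E_l$ is $\mu_1$ if the coin shows tails and the minimum is attained at the child of $v_l$. Otherwise it is $\mu_0$.

Every edge satisfies $X_i\ge c_{ij}+X_j$. Let $Z_i=X_i$ if no parent attains equality. Otherwise let $Z_i$ be $X_i$ minus an independent uniform variable on $(0,1)$. Then (1) holds. Stem edges have drive probability $1/4$, and leaf edges have drive probability $\frac12\cdot\frac12\cdot4\kappa=\kappa$. This verifies (R1).

For (R2), first take two stem nodes and condition on which increments are uniform. If some increment between the two nodes is uniform, their difference has a density bounded by $L/4$. If none is, we obtain the permitted atom.

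Next take a pair that contains a leaf. For each leaf $v_l$ in the pair, the event $E_l>0$ contributes a density of at most $L/4$. On the remaining event the coin shows tails, and each leaf in the pair equals its child. Distinct leaves have distinct children. So either the pair is an edge and we obtain its permitted atom, or the difference is that of two distinct stem nodes on tails, which contributes at most $L/4$. The total is at most $3L/4$, and all $2^m$ models lie in $\mathcal A_d(\kappa,L)$.

*The testing bound.* Draw $\omega$ uniformly, and reveal the coins and the noise-free stem values to the estimator. Their law does not involve $\omega$. Given them, the pairs consisting of $\omega_l$ and the sample at $v_l$ are independent over $l$.

By Lemma S3, the two possible laws of the sample at $v_l$ can be coupled to agree with probability at least $(1-\epsilon)^n$. So the probability of recovering $\omega$ is at most
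$$
\big(1-\tfrac12(1-\epsilon)^n\big)^m\le\exp\big(-\tfrac m2e^{-2\epsilon n}\big),
$$
where we used $\epsilon\le1/2$. For $\delta\le1/4$ we have $-\log(1-\delta)\le4\delta/3$. Success probability $1-\delta$ therefore requires
$$
n\ge\frac1{2\epsilon}\log\frac{3m}{8\delta}\ge\frac c\epsilon\log\frac d\delta .
$$
Substituting $\epsilon$ proves the lower bound. ∎

## S4. Proof of the upper bound for max-stable innovations

Constants may now depend on $L$ and $\sigma$. By (S4) with $p_0=1/2$, edges with $p_{ij}\ge1/2$ are handled with $C\kappa^{-10}\log(d/\delta)$ observations. Call an edge *weak* if $p_{ij}\le1/2$.

We associate a measure $\mu$ on $(0,\infty)$ with each pair. Lemma S4 expresses its moments through those of the pair. Lemma S5 shows that for a weak edge, $\mu$ has bounded support and ends in an atom. Lemma S6 detects that atom with a polynomial.

### S4.1. Moving the atom into a bounded interval

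The vector $X$ inherits max-stability and Gumbel margins of scale one from $Z$. Fix a pair $(j,i)$, and define
$$
U=X_j-\mathbb EX_j+\gamma,\qquad W=X_i-\mathbb EX_i+\gamma,\qquad\Delta=W-U,
$$
$$
h(t)=\mathbb E(\Delta-t)_+,\qquad S(t)=\mathbb P(\Delta>t)=-h'(t+).
$$
Both $U$ and $W$ are standard Gumbel. By max-stability, $U\vee(W-t)=U+(\Delta-t)_+$ is Gumbel with scale one. Its mean identifies its location:
$$
U\vee(W-t)\overset{d}{=}G+h(t). \tag{S5}
$$

In particular $e^{h(t)}=\ell(1,e^{-t})$, where $\ell$ is the stable tail dependence function of $(U,W)$. This function is convex with $\ell(1,0)=1$ (de Haan and Ferreira, 2006, Section 6.1). Hence $y\,\partial_y\ell(1,y)\ge\ell(1,y)-1$ for either one-sided derivative, which gives
$$
S(t)\ge1-e^{-h(t)}. \tag{S6}
$$

The convex function $h$ is a decreasing bijection from $\{h>0\}$ onto $(0,\infty)$. Put $\rho(a)=a+h^{-1}(a)$ for $a>0$. Then $\rho$ is convex. Since $\rho(h(t))=\mathbb E(t-\Delta)_+$, it decreases to zero at infinity. Thus $\mu=\rho''$ is a positive measure on $(0,\infty)$, with
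$$
\rho(a)=\int(b-a)_+\,\mu(db),\qquad\mu\big([h(t),\infty)\big)=\frac1{S(t)}-1\quad\text{if }h(t)>0. \tag{S7}
$$

**Lemma S4.** *Let $\Phi$ be a polynomial with $\Phi(0)=\Phi'(0)=0$. Write $1/\Gamma(1-z)=\sum_{l\ge0}b_lz^l$, and put $\Psi=\sum_{l\ge0}b_l\Phi^{(l+1)}$. Then*
$$
\int\Phi\,d\mu=\mathbb E\,B(U,W),\qquad B(u,w)=\int_u^w\big(\Psi(x)-\Psi(u)\big)\,dx .
$$

*Proof.* By linearity we may take $\Phi(a)=a^l$ with $l\ge2$. The region $\{(t,a):(-t)_+<a<h(t)\}$ has width $\rho(a)$ at height $a$. By (S7) and Tonelli's theorem,
$$
\int\Phi\,d\mu=\int_0^\infty\Phi''(a)\rho(a)\,da=\int_{\mathbb R}\big[\Phi'(h(t))-\Phi'((-t)_+)\big]\,dt .
$$
Since $\mathbb Ee^{zG}=\Gamma(1-z)$, we have $\mathbb E\Psi(a+G)=\Phi'(a)$. By (S5), the last integrand is the expectation of
$$
\Psi\big(U\vee(W-t)\big)-\Psi(U)1_{\{t\ge0\}}-\Psi(W-t)1_{\{t<0\}} .
$$
This expression vanishes unless $t$ lies between $0$ and $\Delta$. For either sign of $\Delta$, its integral over $t$ is $B(U,W)$. The integral of its absolute value is bounded by a polynomial in $|U|$ and $|W|$, so Fubini's theorem applies. ∎

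**Lemma S5.**

(a) *For a weak edge, $\mu$ is supported in $(0,a_0]$ and $\mu(\{a_0\})\ge\kappa$, where*
$$
a_0=\mathbb ED_{ij}-c_{ij}\in\big[1/(8L),\ \log(1/\kappa)\big].
$$

(b) *For a non-ancestral pair, $\mu$ has a density bounded by $L(1-e^{-a})^{-3}$.*

*Proof.* (a) Write $p=p_{ij}$. The left endpoint of the support of $\Delta$ is $-a_0$, with $h(-a_0)=a_0$ and $S(-a_0)=1-p$. By (S7), $\mu$ vanishes beyond $a_0$ and has mass $p/(1-p)$ at $a_0$. Inequality (S6) gives $a_0\le\log(1/p)$. By (R2),
$$
a_0=\int_0^\infty S(x-a_0)\,dx\ge\int_0^\infty(1-p-Lx)_+\,dx\ge\frac1{8L}.
$$

(b) An atom of $\Delta$ can only lie at its right endpoint, where $h=0$. So $S$ is $L$-Lipschitz on $\{h>0\}$, and $h'=-S$ there. Differentiating (S7) bounds the density of $\mu$ at $h(t)$ by $L/S(t)^3$. Now apply (S6). ∎

### S4.2. Separation by mixed moments

**Lemma S6.** *There is a constant $C_0\ge1$ with the following property. Let*
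$$
k=\big\lceil(2C_0\kappa^{-1}\log(1/\kappa))^{1/2}\big\rceil .
$$
*Take a weak edge and a non-ancestral pair, possibly from different models in $\mathcal M_d(\kappa,L)$. Then their vectors $(\mathbb EU^aW^b)_{a+b\le6k}$ have supremum distance at least $e^{-Ck\log k}$.*

*Proof.* Let $\mu$ and $a_0$ belong to the edge, and $\mu'$ to the other pair. With $u=a/a_0$, define
$$
\Phi(a)=u^3R(u),\qquad R(u)=\big(1+k^2(1-u)\big)\big(T_k'(u)/k^2\big)^6 .
$$
This polynomial has degree $6k-2$ and satisfies $\Phi(a_0)=1$. It is nonnegative for $0\le u\le1+k^{-2}$ and nonpositive for larger $u$. By Lemma S5(a), $\int\Phi\,d\mu\ge\kappa$.

The identity $T_k'(\cos\theta)=k\sin(k\theta)/\sin\theta$ gives
$$
\big(T_k'(u)/k^2\big)^2\le\min\Big\{1,\frac1{k^2(1-u)}\Big\},\qquad0\le u\le1.
$$
Its hyperbolic version gives $T_k'(u)/k^2\le e^{\sqrt2}$ on $[1,1+k^{-2}]$. Therefore $\int_0^{1+k^{-2}}R(u)\,du\le C/k^2$.

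For $0<u\le2$ we have $u/(1-e^{-a_0u})\le2/(1-e^{-1/(4L)})$. Lemma S5(b) now yields, with $C_0\ge1$ depending only on $L$,
$$
\int\Phi\,d\mu'\le\frac{C_0a_0}{k^2}\le\frac\kappa2 . \tag{S8}
$$
By Lemma S4, the two values of $\mathbb EB(U,W)$ differ by at least $\kappa/2$.

It remains to bound the coefficients of $B$, which has degree at most $6k$. The absolute coefficients of $T_k$ sum to at most $3^k$, and $1/a_0\le8L$. So those of $\Phi$ sum to at most $e^{Ck}$. The $b_l$ are bounded because $1/\Gamma$ is entire, and taking any number of derivatives multiplies the coefficient sum by at most $(6k)!$. The absolute coefficients of $B$ thus sum to at most $e^{Ck\log k}$. As $\kappa\ge k^{-2}$, the lemma follows. ∎

### S4.3. Proof of Theorem 1(b) and Remark 1

Take $6k+1$ observations $Y^0,\dots,Y^{6k}$, and two auxiliary independent standard normal variables $\zeta,\zeta'$. For $a+b\le6k$, consider
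$$
\operatorname{Re}\Big[\prod_{l=1}^{a}\big(Y_j^0+\mathrm i\sigma\zeta-Y_j^l+\gamma\big)\prod_{l=a+1}^{a+b}\big(Y_i^0+\mathrm i\sigma\zeta'-Y_i^l+\gamma\big)\Big].
$$
Averaging over $Y^1,\dots,Y^{6k}$ turns the product into $(U+\varepsilon_j+\mathrm i\sigma\zeta)^a(W+\varepsilon_i+\mathrm i\sigma\zeta')^b$. The two complex Gaussian terms are independent and rotationally invariant, so all their positive integer powers have mean zero. The statistic is therefore unbiased for $\mathbb EU^aW^b$.

Each factor has $L^q$-norm at most $Cq$, whatever the locations of the margins. By Hölder's inequality, the variance is at most $(Ck)^{12k}$.

Let $\epsilon$ be the separation in Lemma S6. By Chebyshev's inequality, an average of $36(Ck)^{12k}\epsilon^{-2}$ or more independent copies is accurate to $\epsilon/3$ with probability at least $3/4$. Take the median of $C\log(dk/\delta)$ such averages. Hoeffding's inequality and a union bound show that all moments of all pairs are then accurate to $\epsilon/3$, with probability at least $1-\delta/2$. This uses at most $e^{Ck\log k}\log(d/\delta)$ observations.

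Apply steps 1 and 2 of Algorithm 1 with $\mathcal S$ the set of moment vectors of weak edges in $\mathcal M_d(\kappa,L)$. By Lemma S6, every weak edge is accepted and every non-ancestral pair is rejected. Merge this graph with the one obtained from (S4) with $p_0=1/2$. With probability at least $1-\delta$, the transitive reduction of the merged graph is $\mathcal T$. Since
$$
k\log k\le C\kappa^{-1/2}\log^{3/2}(1/\kappa),
$$
this proves Theorem 1(b).

Under the assumption of Remark 1 we have $a_0\le M$, so (S8) holds with $k=\lceil(2C_0M/\kappa)^{1/2}\rceil$. Then $k\log k\le C\kappa^{-1/2}\log(1/\kappa)$. The models of Proposition 2 have $a_0=1$, so the lower bound is unchanged. ∎
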